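# Rates of convergence for all strongly Fejér monotone splitting algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider algorithms for zeros of sums of monotone operators in Hilbert space which combine finitely many resolvent and forward evaluations with fixed real coefficients. Their convergence is usually derived from a quadratic Fejér inequality which gains the squared residual in each step. If the iteration map is not nonexpansive, the direct analysis of this inequality gives only a rate of metastability. We prove that a full rate always exists. If the inequality holds for all problems of the given type (with operators that are merely monotone and Lipschitz used only at the points occurring in it), then the $n$-th residual is at most $Cdn^{-\alpha}$. Here $d$ is the initial distance to a solution, and $C,\alpha>0$ depend only on the algorithm and its Fejér inequality. A rate of strong convergence follows when any one operator has a modulus of uniform monotonicity. Instances are Tseng's algorithm without the projection step and a three-operator method of Rieger and Tam. The theorem is optimal in two respects. No exponent $\alpha>0$ works for all such algorithms, and without the gain of the squared residual there is a Fejér monotone algorithm which converges weakly on every solvable problem but has no uniform rate of asymptotic regularity.

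**Keywords:** Splitting methods, Fejér monotonicity, asymptotic regularity, last-iterate convergence, proof mining.

**Mathematics Subject Classification (2020):** 47H05, 47J25, 65K15, 03F10.

## 1 Introduction

Treusch and Kohlenbach [21] convert moduli of uniform monotonicity into rates of convergence for four splitting algorithms. Each of their full rates rests on a nonincreasing null sequence, which is either the distance to the solution or the residual. Where neither is available, they obtain a rate of metastability. This happens, for instance, for the residual of Tseng's algorithm [21, Theorem 2.6]. The general theory of Fejér monotone sequences is in a similar position: it gives metastability under compactness assumptions [11], and rates when a modulus of regularity is supplied [12]. See [7] for continuous time.

This raises the question of which splitting algorithms have rates. We show that monotonicity of the residual is not needed. In its simplest form, our hypothesis is the inequality

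$$\|Ts-s^*\|^2\le \|s-s^*\|^2-c\,r(s)^2 ,$$

where $T$ is the iteration map, $s^*$ encodes a solution and $r$ is the residual. For a single orbit this says that the residuals are square summable, and it does not say when the last large one occurs. For a splitting algorithm, however, the inequality holds for a whole class of problems, and this class is closed under translations and direct sums. From this uniformity we obtain the following results.

1. Every fixed-coefficient splitting algorithm which is strongly Fejér monotone in the sense of Definition 2.2 has a polynomial rate of asymptotic regularity, independent of the space and of the operators (Theorem 2.3). The number of operators, the number of evaluations and the size of the memory are arbitrary.
2. Every such algorithm has a rate of strong convergence if one operator has a modulus of uniform monotonicity (Theorem 2.9).
3. The exponent can be arbitrarily small. If strong Fejér monotonicity is weakened to Fejér monotonicity together with weak convergence on every solvable problem, there may be no uniform rate at all (Theorem 4.1).

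For averaged iteration maps the residual is nonincreasing, and the rate $O(n^{-1/2})$ is classical [2]. Monteiro and Svaiter [14] proved this rate for the *best* iterate of hybrid proximal extragradient methods. The closest results on the *last* iterate concern the extragradient and optimistic gradient methods, for equations and variational inequalities [8, 4, 9] and for inclusions with a 3-cyclically monotone set-valued part [20]. They give the exponent $1/2$, which is more than our theorem asserts for those methods. Each depends on a nonincreasing quantity found for the method at hand, and the quantity used in [24] is shown there to increase along some orbits of Tseng's algorithm. Other last-iterate results modify the algorithm, e.g. by anchoring [5]. We know of no published theorem which derives last-iterate rates from the Fejér inequality alone.

Several of our tools come from elsewhere. The formalization of splitting algorithms follows Ryu [16]. The passage from a true quadratic inequality to multipliers is the duality argument of performance estimation [6, 17, 23]. Extragradient-type methods are compared with proximal iterations in [13, 25]. The final recursion over terminal sums is modelled on an argument of Shamir and Zhang [18]. The main new step is Lemma 2.7: a Fejér inequality assumed only at solutions extends to all points of the graphs, with an error which is *quadratic* in their defect.

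### 1.1 Basic Notions and Propositions

Throughout, $\mathcal H$ is a real Hilbert space, $J_A=(\mathrm{Id}+A)^{-1}$ and $R_A=2J_A-\mathrm{Id}$. Standard facts on monotone operators are taken from [1].

Real matrices act on the Hilbert spaces $\mathcal H^a$ in the obvious way. For a subspace $Y\subseteq\mathbb R^a$, let $Y_{\mathcal H}\subseteq\mathcal H^a$ be defined by the same linear equations. A quadratic form $\sum Q_{jl}t_jt_l$ acts on $\mathcal H^a$ as $\sum Q_{jl}\langle t_j,t_l\rangle$. Expansion in an orthonormal basis shows that a form which is nonnegative on $Y$ is nonnegative on $Y_{\mathcal H}$.

**Definition 1.1.** We use four *types* of operators. Each comes with *axioms* for points $(p,q)$ of the graph.

- **(M)** Maximally monotone operators: $\langle p-p',q-q'\rangle\ge0$.
- **(S)** Subdifferentials of proper lower semicontinuous convex functions: $\sum_j\langle p_j-p_{j+1},q_j\rangle\ge0$ for every cycle of points.
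- **(C)** $\beta$-cocoercive maps $\mathcal H\to\mathcal H$: $\langle p-p',q-q'\rangle-\beta\|q-q'\|^2\ge0$.
- **(L)** Monotone $L$-Lipschitz maps $\mathcal H\to\mathcal H$: the axiom of (M), and $L^2\|p-p'\|^2-\|q-q'\|^2\ge0$.

The constants $\beta,L>0$ are part of the type. All these operators are maximally monotone. Types and axioms are invariant under translations of the graph in $\mathcal H\times\mathcal H$.

**Proposition 1.2** (see [1]). *A finite subset of $\mathcal H\times\mathcal H$ satisfying the axioms of (M), (S) or (C) lies in the graph of an operator of that type.*

This follows from Zorn's lemma, Rockafellar's theorem on cyclic monotonicity, and Kirszbraun's theorem applied to $2\beta A-\mathrm{Id}$, respectively.

Fix $k$ types. A *problem* is a tuple $(A_1,\dots,A_k)$ of operators of these types on some $\mathcal H$. Write $z=((p_i,q_i))_{i\le k}$ and $z^\sharp=((q_i,p_i))_{i\le k}$, and put

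$$G=\prod_i\operatorname{gra}A_i\subseteq\mathcal H^{2k},\qquad E=\Big\{z\in\mathbb R^{2k}:p_1=\dots=p_k,\ \sum_iq_i=0\Big\}.$$

A *solution* is a point of $G\cap E_{\mathcal H}$. It consists of a zero $x^*$ of $\sum_iA_i$ and values $q_i^*\in A_ix^*$ with sum $0$. Problems are not assumed to be solvable unless we say so.

Since $E^\sharp=E^\perp$, each $z\in\mathcal H^{2k}$ is uniquely of the form $e+w^\sharp$ with $e,w\in E_{\mathcal H}$. Then

$$\sum_i\langle p_i,q_i\rangle=\langle e,w\rangle,\qquad \|w\|=\operatorname{dist}(z,E_{\mathcal H}).\tag{1.1}$$

**Proposition 1.3** (cf. Spingarn [19]). *The operator $\mathcal A$ on $E_{\mathcal H}$ with graph $\{(e,w):e+w^\sharp\in G\}$ is maximally monotone, and its zeros are the solutions.*

*Proof.* The product of the $A_i$ is maximally monotone, and the linear bijection $z\mapsto(e,w)$ preserves the pairing by (1.1). ∎

**Definition 1.4** (1.6 in [21]). $\Theta$ is a *modulus of uniform monotonicity* for $A$ if, for all $l,K\in\mathbb N$ with $K\ge1$ and all $(p,q),(p',q')\in\operatorname{gra}A$,

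$$\|p-p'\|\in[2^{-l},K]\ \to\ \langle p-p',q-q'\rangle\ge2^{-\Theta_K(l)}.$$

## 2 Strongly Fejér Monotone Splitting Algorithms

**Definition 2.1.** A *splitting algorithm* for the given types acts on states $s\in\mathcal H^m$. One step makes $h$ calls, at least one to each operator. The input $y_j$ of call $j$ is a fixed real linear combination of the components of $s$ and the earlier answers. The answer is

$$a_j=J_{\gamma_jA_{i(j)}}y_j\qquad\text{or, for types (C) and (L),}\qquad a_j=A_{i(j)}y_j ,$$

where the kind of call, $i(j)$ and $\gamma_j>0$ are fixed. The call produces a point $g_j\in\operatorname{gra}A_{i(j)}$, namely $(a_j,(y_j-a_j)/\gamma_j)$ or $(y_j,a_j)$, respectively.

The *record* of the step is $\xi(s)=(s,a_1,\dots,a_h)$. Each $g_j$ is a linear function of the record, and the new state $Ts$ is obtained from the record by a fixed real matrix.

We require that solutions be encoded as fixed points. That is, there is a linear map $\iota:E\to\mathbb R^{m+h}$ such that, in the record $\iota e$, each $g_j$ is the $i(j)$-th pair of $e$ and the new state equals the old one. We denote this state by $\sigma e$. The *residual* is

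$$r(s)=\min_{e\in E_{\mathcal H}}\|\xi(s)-\iota e\|.$$

The map $\iota$ is injective because every operator is called. We write $e(s)$ for the minimizer. If $e^*$ is a solution, induction over the calls gives $\xi(\sigma e^*)=\iota e^*$.

**Definition 2.2.** The algorithm is *strongly Fejér monotone* if there is a quadratic form $V$ on $\mathbb R^{m+h}$, nonnegative on $\iota E$, such that for every $\mathcal H$, every problem, every solution $e^*$ and every state $s$,

$$\|s-\sigma e^*\|^2\le V(\xi(s)-\iota e^*),\tag{F1}$$

$$V(\xi(Ts)-\iota e^*)+r(s)^2\le V(\xi(s)-\iota e^*).\tag{F2}$$

If type (L) occurs, we require (F2) also when the operators of that type are defined only on subsets of $\mathcal H$, provided that the calls of the two steps can be answered.

The last clause is included because Proposition 1.2 fails for type (L), see [17]. It holds whenever (F2) is proved by applying the axioms to the points which occur in the two steps and in the solution.

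From now on, $C,c>0$ and the constants in $O(\cdot)$ depend only on the algorithm (including its types) and on $V$. They may change from line to line.

**Theorem 2.3.** *For every strongly Fejér monotone splitting algorithm there are $C,\alpha>0$ with the following property. For every problem on any Hilbert space, every solution $e^*$ and every $s_0$, the iterates $s_{n+1}=Ts_n$ satisfy*

$$\forall n\in\mathbb N\quad \Big(r(s_n)+\|s_{n+1}-s_n\|\le C\,\|s_0-\sigma e^*\|\,(n+1)^{-\alpha}\Big).$$

### 2.1 Extracting a Rate of Asymptotic Regularity

The first lemma holds for every splitting algorithm.

**Lemma 2.4.** *For every problem and all states $s,s'$:*

*(i) $\|\xi(s)-\xi(s')\|\le C\|s-s'\|$, and $\|Ts-s\|+\|\xi(Ts)-\xi(s)\|\le Cr(s)$.*

*(ii) $\|\xi(s)-\iota e\|\le C(\|s-\sigma e\|+\|w\|)$ for all $(e,w)\in\operatorname{gra}\mathcal A$.*

*(iii) Choose one call to each operator, and let $e+w^\sharp\in G$ consist of the points they produce from $s$. Then $\|w\|+\|\xi(s)-\iota e\|\le Cr(s)$.*

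*Proof.* (i) Every answer is a Lipschitz function of its input, which gives the first claim by induction. The linear map sending a record to the difference of the new and the old state vanishes on $\iota E$. Hence $\|Ts-s\|\le Cr(s)$, and the rest follows.

(ii) Consider the problem with graph $G-w^\sharp$, and let $\xi'$ be its record map. It has the same types, and $e$ is one of its solutions. If $\operatorname{gra}A'=\operatorname{gra}A-(p,q)$, then $A'y=A(y+p)-q$ and $J_{\gamma A'}y=J_{\gamma A}(y+p+\gamma q)-p$. Induction over the calls, and (i) for the new problem, give

$$\|\xi(s)-\xi'(s)\|\le C\|w\|,\qquad \|\xi'(s)-\iota e\|\le C\|s-\sigma e\|.\tag{2.4.1}$$

(iii) The point $e+w^\sharp$ depends linearly on the record, and the record $\iota e(s)$ would give $e(s)$. Thus $\|e+w^\sharp-e(s)\|\le Cr(s)$. By orthogonality this bounds both $\|w\|$ and $\|e-e(s)\|$. ∎

In particular, $r(s)$ agrees up to constant factors with the infimum of $\|s-\sigma e\|+\|w\|$ over $\operatorname{gra}\mathcal A$.

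For the rest of this section the algorithm is strongly Fejér monotone. Let $P$ be the positive semidefinite symmetric map on $E$ with $V(\iota e)=\langle Pe,e\rangle$. It may be singular, and the next lemma compensates for this.

**Lemma 2.5.** *For every problem, every $s$ and all $(e,w),(e',w')\in\operatorname{gra}\mathcal A$,*

$$c\|\xi(s)-\iota e\|^2\le V(\xi(s)-\iota e)+C\|w\|^2,\tag{2.5.1}$$

$$c\|e-e'\|^2\le\langle P(e-e'),e-e'\rangle+C(\|w\|^2+\|w'\|^2).\tag{2.5.2}$$

*Proof.* Apply (F1) to the translated problem of the preceding proof. With (2.4.1) this gives

$$V(\xi(s)-\iota e)\ge\|s-\sigma e\|^2-C\|w\|(\|s-\sigma e\|+\|w\|)\ge\tfrac12\|s-\sigma e\|^2-C\|w\|^2.$$

Now Lemma 2.4(ii) yields (2.5.1). For (2.5.2) take $s=\sigma e'$, so that $\xi(s)=\iota e'+O(\|w'\|)$. Insert this into (2.5.1), use the injectivity of $\iota$, and absorb the term $C\|w'\|\|e-e'\|$ by Young's inequality. ∎

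We next show that (F2) is a nonnegative combination of axioms. Put $\zeta(s)=(\xi(s),\xi(Ts))$ and $\hat\iota e=(\iota e,\iota e)$. Call two of the $2h$ calls of two consecutive steps *equivalent* if they go to the same operator and produce the same point for all problems and states. Let $Y\subseteq\mathbb R^{2(m+h)}$ consist of the pairs $\zeta=(\xi,\xi^+)$ such that

- the state of $\xi^+$ is the new state computed from $\xi$, and
- equivalent calls produce the same point.

Then $\hat\iota E\subseteq Y$, and $\zeta(s)\in Y_{\mathcal H}$ always holds.

Given $\zeta$ and a *reference point* $z\in\mathcal H^{2k}$, consider for each $i$ the points produced by the calls to $A_i$, together with the $i$-th pair of $z$. List all instances of the axioms for these points. For type (S) simple cycles suffice, so the list is finite. Omit the instances which involve only mutually equivalent calls, since they vanish on $Y$. The remaining ones are inequalities $Q_\nu(\zeta,z)\ge0$ with quadratic forms $Q_\nu$ satisfying

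$$Q_\nu(\zeta(s),z)\ge0\quad(z\in G),\qquad Q_\nu(\zeta-\hat\iota e,z-e)=Q_\nu(\zeta,z)\quad(e\in E_{\mathcal H}).\tag{2.1}$$

**Lemma 2.6.** *There is a nonnegative linear combination $Q$ of the $Q_\nu$ such that the quadratic form*

$$D(\zeta)=V(\xi)-V(\xi^+)-\operatorname{dist}(\xi,\iota E)^2-Q(\zeta,0)$$

*is nonnegative on $Y$.*

*Proof.* Let $F(\zeta)$ denote the sum of the first three terms. Suppose that $\zeta\in Y_{\mathcal H}$ and that all $Q_\nu(\zeta,0)\ge0$. By Proposition 1.2, $\zeta$ is the record of two steps for a problem with solution $0$, where operators of type (L) may be only partially defined. Hence $F(\zeta)\ge0$ by (F2).

As $\mathcal H$ and $\zeta\in Y_{\mathcal H}$ vary, the vectors $(F(\zeta),(Q_\nu(\zeta,0))_\nu)$ form a convex cone, because they add under direct sums. This cone misses the open cone $\{t_0<0,\ t_\nu>0\text{ for all }\nu\}$. Separation gives $\lambda_0,\lambda_\nu\ge0$, not all zero, with

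$$\lambda_0F\ge\sum_\nu\lambda_\nu Q_\nu(\cdot,0)\quad\text{on every }Y_{\mathcal H}.$$

It remains to show that $\lambda_0>0$. By (2.1) it suffices to find, for each $\nu$, a problem, a solution $e^*$ and a state $s$ with $Q_\nu(\zeta(s),e^*)>0$.

Suppose first that $Q_\nu$ involves the reference point. Take $\mathcal H=\mathbb R$, $A_ix=\varepsilon(x-1)$ and $s=0$. As $\varepsilon\to0$ the record tends to $0$, while $x^*=1$. For small $\varepsilon>0$ these operators satisfy every axiom strictly unless all its points coincide. So $Q_\nu>0$.

Otherwise $Q_\nu$ involves two calls which produce different points for some problem and state. Replace each operator $A$ of that problem by

$$(A^{-1}+\varepsilon\,\mathrm{Id})^{-1}+\varepsilon\,\mathrm{Id},\qquad(1-\varepsilon)A+\tfrac{\varepsilon}{2\beta}\mathrm{Id},\qquad(1-\varepsilon)A+\tfrac{\varepsilon L}{2}\mathrm{Id},$$

according as its type is (M) or (S), (C), or (L). The new operators have the same types and are strongly monotone and Lipschitz, so the new problem is solvable. They satisfy every axiom strictly unless all its points coincide. As $\varepsilon\to0$, their resolvents (and their values, for types (C) and (L)) converge pointwise to the original ones, with uniform Lipschitz constants. Hence the two points still differ for small $\varepsilon$, and $Q_\nu>0$. ∎

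We can now replace the solution in (F2) by an arbitrary point of $\operatorname{gra}\mathcal A$. A perturbation argument as in Lemma 2.5 would leave an error of order $\|w\|\|s-\sigma e\|$. The multipliers allow us to identify this first-order term.

**Lemma 2.7.** *There is $\mu>0$, depending only on the algorithm and $V$, such that for every problem, every $s$ and every $(e,w)\in\operatorname{gra}\mathcal A$,*

$$V(\xi(Ts)-\iota e)\le V(\xi(s)-\iota e)-\mu\langle e(s)-e,w\rangle-\tfrac34r(s)^2+C\|w\|^2.$$

*Proof.* We first determine $Q^\circ(z):=Q(0,z)$. Only instances involving the reference point contribute. By inspection of the axioms,

$$Q^\circ(z)=\sum_i\big(a_i\|p_i\|^2+\mu_i\langle p_i,q_i\rangle-b_i\|q_i\|^2\big),\qquad a_i,\mu_i,b_i\ge0.$$

For $u\in E$, (2.1) gives $-Q^\circ(u)=D(\hat\iota u)\ge0$. Taking all $q_i=0$ shows that all $a_i=0$. Letting the common value of the $p_i$ range over $\mathbb R$ then shows that $\sum\mu_iq_i=0$ whenever $\sum q_i=0$. So all $\mu_i$ have the same value $\mu$. With the nonnegative form $B(z)=\sum b_i\|q_i\|^2$, we get from (1.1)

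$$Q^\circ(u+w^\sharp)=\mu\langle u,w\rangle-B(u+w^\sharp),\qquad D(\hat\iota u)=B(u)\qquad(u,w\in E_{\mathcal H}).\tag{2.7.1}$$

Suppose that $\mu=0$. Then no instance involving the reference point has a positive multiplier. Hence Lemma 2.6 yields (F2) for every problem, with any $e\in E_{\mathcal H}$ in place of $e^*$. Take $A_i\equiv1$ on $\mathbb R$ and any $(e,w)\in\operatorname{gra}\mathcal A$. By Lemma 2.4(iii), $r$ is bounded away from $0$, so $V(\xi(s_n)-\iota e)\to-\infty$. This contradicts (2.5.1). Thus $\mu>0$.

Now let $s$ and $(e,w)$ be as in the statement. Put $r=r(s)$, $u=e(s)-e$ and $\zeta=\zeta(s)-\hat\iota e$. By Lemma 2.4(i), $\zeta=\hat\iota u+O(r)$. The only part of $Q(\zeta,w^\sharp)-Q(\zeta,0)$ which depends on $\zeta$ is bilinear in $(\zeta,w)$. Therefore (2.1) and (2.7.1) give

$$\begin{aligned}0\le Q(\zeta,w^\sharp)&\le Q(\zeta,0)+Q^\circ(w^\sharp-u)-Q^\circ(u)+Cr\|w\|\\&\le Q(\zeta,0)-\mu\langle u,w\rangle+C\|w\|\big(B(u)^{1/2}+r\big).\end{aligned}$$

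Since $D^{1/2}$ is a seminorm on $Y_{\mathcal H}$, we have $B(u)^{1/2}=D(\hat\iota u)^{1/2}\le D(\zeta)^{1/2}+Cr$. Consequently,

$$\begin{aligned}V(\xi(Ts)-\iota e)-V(\xi(s)-\iota e)&=-r^2-D(\zeta)-Q(\zeta,0)\\&\le-\mu\langle u,w\rangle-r^2-D(\zeta)+C\|w\|\big(D(\zeta)^{1/2}+r\big).\end{aligned}$$

Young's inequality finishes the proof. ∎

The first-order term can be cancelled by moving the reference point along a proximal point iteration for $\mathcal A$. This gives our substitute for monotonicity of the residual.

**Proposition 2.8.** *There is $\Lambda\ge1$, depending only on the algorithm and $V$, such that every orbit for every problem satisfies*

$$\forall N\ge1\quad\Big(\sum_{n<N}r(s_n)^2\le\Lambda N\,r(s_0)^2\Big).$$

*Proof.* Write $r_n=r(s_n)$ and $\xi_n=\xi(s_n)$. Let $(e_0,w_0)$ be given by Lemma 2.4(iii) for $s_0$. For $\eta\in(0,1]$ put $P_\eta=P+\eta\,\mathrm{Id}$ and $\|u\|_\eta^2=\langle P_\eta u,u\rangle$. By Proposition 1.3 and Minty's theorem for this norm, there are $(e_n,w_n)\in\operatorname{gra}\mathcal A$ with

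$$2P_\eta t_n+\mu w_{n+1}=0,\qquad t_n:=e_{n+1}-e_n\qquad(n\ge0).\tag{2.8.1}$$

All constants below are independent of $\eta$.

*Claim:* $\|t_n\|+\|w_n\|\le Cr_0$ for all $n$.

By (2.8.1), $\|w_{n+1}\|\le C\|t_n\|_\eta$. Monotonicity of $\mathcal A$ gives $\langle t_n,w_{n+1}-w_n\rangle\ge0$. For $n\ge1$ this implies $\|t_n\|_\eta\le\|t_{n-1}\|_\eta$. For $n=0$, together with (2.5.2), it implies

$$\|t_0\|_\eta^2\le\tfrac\mu2\|w_0\|\|t_0\|\le C\|w_0\|\big(\|t_0\|_\eta+\|w_0\|\big).$$

Hence $\|t_0\|_\eta\le C\|w_0\|\le Cr_0$. This bounds all $\|t_n\|_\eta$ and $\|w_n\|$, and (2.5.2) then bounds $\|t_n\|$. The claim is proved.

Put $W_n=V(\xi_n-\iota e_n)$ and $u_n=e(s_n)-e_{n+1}$. Then $\xi_n-\iota e_{n+1}=\iota u_n+O(r_n)$. Expanding $W_n=V((\xi_n-\iota e_{n+1})+\iota t_n)$ gives

$$V(\xi_n-\iota e_{n+1})\le W_n-2\langle u_n,Pt_n\rangle+Cr_0(r_n+r_0).$$

Apply Lemma 2.7 to $s_n$ and $(e_{n+1},w_{n+1})$. With Young's inequality and (2.8.1) we obtain

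$$\begin{aligned}W_{n+1}&\le W_n-\langle u_n,2Pt_n+\mu w_{n+1}\rangle-\tfrac12r_n^2+Cr_0^2\\&=W_n+2\eta\langle u_n,t_n\rangle-\tfrac12r_n^2+Cr_0^2.\end{aligned}$$

We have $W_0\le Cr_0^2$ by Lemma 2.4(iii), and $W_N\ge-Cr_0^2$ by (2.5.1). Summation yields

$$\tfrac12\sum_{n<N}r_n^2\le CNr_0^2+2\eta\sum_{n<N}\|u_n\|\|t_n\|.$$

For fixed $N$, the claim bounds the last sum independently of $\eta$. Let $\eta\to0$. ∎

*Proof of Theorem 2.3.* Fix $n$, and put $S_j=\sum_{i=n-j+1}^nr(s_i)^2$ for $1\le j\le n+1$. For $j\ge2$, apply Proposition 2.8 to the orbit starting at $s_{n-j+1}$. This gives $S_j\le\Lambda j(S_j-S_{j-1})$, that is,

$$S_{j-1}\le\Big(1-\frac1{\Lambda j}\Big)S_j.$$

Hence

$$r(s_n)^2=S_1\le S_{n+1}\exp\Big(-\frac1\Lambda\sum_{j=2}^{n+1}\frac1j\Big)\le2S_{n+1}(n+1)^{-1/\Lambda}.$$

By (F1), (F2) and Lemma 2.4(i), $S_{n+1}\le V(\xi(s_0)-\iota e^*)\le C\|s_0-\sigma e^*\|^2$. Since $\|s_{n+1}-s_n\|\le Cr(s_n)$, the theorem holds with $\alpha=1/(2\Lambda)$. ∎

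### 2.2 Extracting Rates of Convergence

**Theorem 2.9.** *For a strongly Fejér monotone splitting algorithm, with $\alpha$ as in Theorem 2.3, there is $C$ such that the following holds. Let $e^*=((x^*,q_i^*))_i$ be a solution of a problem, and let $d>0$ bound $\|s_0-\sigma e^*\|$. Assume one of the following:*

*(a) Some $A_i$ has a modulus of uniform monotonicity $\Theta$.*

*(b) $\sum_iA_i$ has such a modulus $\Theta$, and $A_2,\dots,A_k$ are of type (C) or (L).*

*Let $x_n$ be the first component of any point $g_j$ produced in step $n$, and put $K=\lceil Cd\rceil$. Then*

$$\forall l\in\mathbb N\ \forall n\ge\Big(C\max\big\{d^2\,2^{\Theta_K(l+1)},\ d\,2^l\big\}\Big)^{1/\alpha}\quad\big(\|x_n-x^*\|<2^{-l}\big).$$

*Proof.* Let $z=((p_i,q_i))_i=e+w^\sharp$ be the point of Lemma 2.4(iii) for $s_n$. By (F1), (F2) and Lemma 2.4(i), $\|z-e^*\|\le C'd$ for a constant $C'$. So $\|p_i-x^*\|\le K$ if $C\ge C'$. By Theorem 2.3, $\|w\|$ and all $\|x_n-p_i\|$ are $O(d(n+1)^{-\alpha})$.

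In case (a), monotonicity of the other operators and (1.1) give

$$\langle p_i-x^*,q_i-q_i^*\rangle\le\langle e-e^*,w\rangle=O\big(d^2(n+1)^{-\alpha}\big).$$

In case (b) take $i=1$ and $v=q_1+\sum_{j>1}A_jp_1\in(\sum_jA_j)p_1$. Lipschitz continuity gives $\|v\|=O(\|w\|)$, so the same bound holds for $\langle p_1-x^*,v\rangle$.

If $C$ is large enough and $n$ is as stated, this bound is less than $2^{-\Theta_K(l+1)}$, and $\|x_n-p_i\|<2^{-l-1}$. The modulus gives $\|p_i-x^*\|<2^{-l-1}$, and the claim follows. ∎

**Remark 2.10** (Fejér inequalities with memory). Let $\Phi_n$ be a fixed quadratic form in the vectors $\xi(s_j)-\iota e^*$, $n-\ell\le j\le n$, which is nonnegative when they all equal the same element of $\iota E$. Suppose that, with the conventions of Definition 2.2,

$$\|s_n-\sigma e^*\|^2\le\Phi_n,\qquad\Phi_{n+1}+r(s_n)^2\le\Phi_n\qquad(n\ge\ell).$$

Append to each step the calls of the next $\ell$ steps, without using their answers. This leaves $T$ unchanged, and by Lemma 2.4 it changes $r$ only by constant factors. Since $\|s_0-s_\ell\|\le C\sum_{j<\ell}r(s_j)$, a large multiple of $\Phi_\ell+\sum_{j<\ell}r(s_j)^2$ satisfies Definition 2.2 for the enlarged record. Thus Theorems 2.3 and 2.9 apply.

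### 2.3 Discussion of the Results (for logicians)

The usual proof of $r(s_n)\to0$ applies the monotone convergence principle to (F2), which is why its analysis produces a rate of metastability (see [10, 21]). We have instead analyzed the purely universal lemma (F2), whose proof is normally irrelevant for the extraction of bounds. Lemma 2.6 is a completeness statement: (F2) has a proof consisting of one linear combination of axiom instances and a sum of squares. Lemma 2.7 reruns this proof without the assumption that the reference point is a solution. The proximal sequence (2.8.1) occurs only in the verification and is never computed by the algorithm.

For types (M), (S) and (C), Proposition 1.2 turns (F1) and (F2) into statements about Gram matrices of a fixed size. If all coefficients and type constants are rational, the existence of $V$ is therefore decidable by Tarski's theorem.

## 3 The Algorithms of Tseng and of Rieger and Tam

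We verify the hypothesis for two algorithms whose convergence proofs do not rely on nonexpansiveness of the iteration map. In both cases the known Fejér inequality is all that is needed.

**Corollary 3.1** (Tseng's algorithm [22] without projection). *Let $A$ be maximally monotone, let $B:\mathcal H\to\mathcal H$ be monotone and $L$-Lipschitz, let $0<\gamma L<1$, and let $x^*\in\operatorname{zer}(A+B)$. Put*

$$z_n=J_{\gamma A}(x_n-\gamma Bx_n),\qquad x_{n+1}=z_n-\gamma(Bz_n-Bx_n).$$

*Then $\|x_n-z_n\|\le C\|x_0-x^*\|(n+1)^{-\alpha}$, where $C,\alpha>0$ depend only on $\gamma$ and $L$.*

*Proof.* The record is $(x,Bx,z,Bz)$, and $\iota$ sends $((x,-q),(x,q))$ to $(x,q,x,q)$. So $r(x)$ is comparable to $\|x-z\|$. The standard inequality ((2.3.2) in [21])

$$\|x_{n+1}-x^*\|^2\le\|x_n-x^*\|^2-(1-\gamma^2L^2)\|x_n-z_n\|^2$$

uses only monotonicity at $z_n,x^*$ and the Lipschitz condition at $x_n,z_n$. A multiple of $\|x\|^2$ therefore serves as $V$. ∎

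This replaces the rate of metastability in [21, Theorem 2.6] by a full rate when the set $\mathsf C$ of that theorem is the whole space.

**Corollary 3.2** (Backward-forward-reflected-backward splitting [15]). *Let $A_1,A_2$ be of type (M), let $B$ be of type (L), and let $0<\gamma L<1/8$. The conclusions of Theorems 2.3 and 2.9 hold for the algorithm with state $(z_n,y_{n-1},y_{n-2})$ given by*

$$x_n=J_{\gamma A_1}z_n,\qquad y_n=J_{\gamma A_2}(2x_n-z_n-2\gamma By_{n-1}+\gamma By_{n-2}),\qquad z_{n+1}=z_n+y_n-x_n.$$

*Proof.* A solution is encoded by the state $(z^*,x^*,x^*)$, where $z^*=x^*+\gamma q_1^*$. We follow the estimate of [15]. Put $t=\gamma L$, $\delta_n=y_n-x_n$ and $b_n=\gamma(By_n-By_{n-1})$. Monotonicity of $A_1$ at $x_n,x^*$ and of $A_2+B$ at $y_n,x^*$ gives

$$\|z_{n+1}-z^*\|^2\le\|z_n-z^*\|^2-\|\delta_n\|^2+2\langle y_n-x^*,b_n-b_{n-1}\rangle.$$

For $n\ge1$, nonexpansiveness of $\mathrm{Id}-J_{\gamma A_1}$ gives $\|y_{n-1}-x_n\|\le\|\delta_{n-1}\|$. Hence

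$$\|y_n-y_{n-1}\|\le\|\delta_n\|+\|\delta_{n-1}\|,\qquad\|y_{n-1}-x^*\|\le\|z_n-z^*\|+\|\delta_{n-1}\|.$$

Using $\|b_{n-1}\|\le t\|y_{n-1}-y_{n-2}\|$ and Young's inequality, we find that

$$\Psi_n=\|z_n-z^*\|^2-2\langle y_{n-1}-x^*,b_{n-1}\rangle+t\|y_{n-1}-y_{n-2}\|^2+4t\|\delta_{n-1}\|^2$$

satisfies $\Psi_n\ge(1-2t)\|z_n-z^*\|^2$ and $\Psi_{n+1}\le\Psi_n-(1-8t)\|\delta_n\|^2$.

The computed values of $A_1,A_2,B$ at $x_n,y_n,y_{n-1}$ have sum $-(\delta_n+b_{n-1})/\gamma$. So Lemma 2.4(ii) gives $r(s_n)\le C\sum_{j=0}^2\|\delta_{n-j}\|$ for $n\ge2$. Remark 2.10 now applies, with $\ell=2$, to a large multiple of

$$\Psi_n+\tfrac{1-8t}{3}\big(2\|\delta_{n-1}\|^2+\|\delta_{n-2}\|^2\big).\qquad∎$$

## 4 A Perturbed Peaceman-Rachford Algorithm

We now show that neither the form of the rate nor the hypothesis of Theorem 2.3 can be essentially improved. Let $A,B$ be of type (M), and put

$$R=R_AR_B,\qquad g=\tfrac12(\mathrm{Id}-R),\qquad v(y)=\tfrac12\big(g(y)+g(y+g(y))\big).$$

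The map $\mathrm{Id}-v$ is a two-stage Runge-Kutta step which is algebraically stable in the sense of [3]. At the state $y\in\mathcal H$ define

$$\Delta_B(w)=R_B(y+w)-R_By,\qquad\Delta_A(w)=R_A(R_By+w)-R_AR_By.$$

With a constant $K$ and a parameter $\lambda\in(0,1]$, one step of the algorithm is

$$\begin{aligned}f&=\Delta_B\big(K\Delta_A(v(y))+\Delta_B(v(y))\big)-\Delta_B\big(K\Delta_A(v(y))\big),\\u&=\tfrac18(v(y)-f),\qquad T_\lambda y=y-\lambda v(y-u).\end{aligned}$$

This is a splitting algorithm in the sense of Definition 2.1. The point $e=((x,-q),(x,q))$ is encoded by $\sigma e=x+q$, with all answers equal to $x$. The encoded solutions form the set $\operatorname{Fix}R$.

**Theorem 4.1.** *There are absolute constants $K,M,c>0$ such that:*

*(i) For every $\lambda\in(0,1]$ and every solvable problem, each orbit $(y_n)$ of $T_\lambda$ is Fejér monotone with respect to $\operatorname{Fix}R$, converges weakly to a point of this set, and satisfies $r(y_n)\to0$. For $\lambda<1$ the algorithm is strongly Fejér monotone.*

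*(ii) Let $\sqrt{1-\lambda}\le1/(8M)$. For infinitely many $N$ there are a problem, a solution $e^*$ and a point $y_0$ with $\|y_0-\sigma e^*\|=1$ and*

$$r(y_N)\ge c\,N^{-2M\sqrt{1-\lambda}}.$$

*Hence no exponent $\alpha>0$ is valid for all algorithms in Theorem 2.3. Moreover, $T_1$ has no rate of asymptotic regularity depending only on the initial distance.*

### 4.1 Proof of Convergence

Here $K$ may be arbitrary. Since $g(y)=J_By-J_AR_By$ is the difference of two answers, $\|g(y)\|\le\sqrt2\,r(y)$. Conversely, Lemma 2.4(ii), applied to the points produced by these two calls, gives $r(y)\le C\|g(y)\|$.

The map $g$ is firmly nonexpansive. Put $\delta_1=g(y)-g(y')$ and $\delta_2=g(y+g(y))-g(y'+g(y'))$. Then

$$\begin{aligned}2\langle v(y)-v(y'),y-y'\rangle&\ge\|\delta_1\|^2+\|\delta_2\|^2-\langle\delta_1,\delta_2\rangle\\&=\|v(y)-v(y')\|^2+\tfrac34\|\delta_1-\delta_2\|^2.\end{aligned}\tag{4.1.1}$$

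In particular $v$ is $2$-Lipschitz. Monotonicity of $g$ gives $\langle v(y),g(y)\rangle\ge\|g(y)\|^2$, so $\|v(y)\|\ge\|g(y)\|$.

Since $\Delta_B$ is nonexpansive and fixes $0$, we have $\|f\|\le\|v(y)\|$. This is equivalent to

$$\langle v(y),u\rangle\ge4\|u\|^2.\tag{4.1.2}$$

For $v'=v(y-u)$ it follows that $\langle v',u\rangle\ge2\|u\|^2$ and $\|v'\|\ge\|v(y)\|/2$. Apply (4.1.1) to $y-u$ and $y^*\in\operatorname{Fix}R$. This yields

$$\|T_\lambda y-y^*\|^2\le\|y-y^*\|^2-\lambda(1-\lambda)\|v'\|^2-3\lambda\|v'-g(y-u)\|^2-4\lambda\|u\|^2.$$

So all orbits are Fejér monotone. For $\lambda<1$ the algorithm is strongly Fejér monotone, and $g(y_n)\to0$.

For $\lambda=1$ the last two terms tend to $0$ along the orbit, so $y_{n+1}=y_n-g(y_n)+o(1)$. Moreover,

$$\|y_n-g(y_n)-y^*\|^2\le\|y_n-y^*\|^2-\|g(y_n)\|^2,$$

and $\|y_n-y^*\|$ converges. Hence again $g(y_n)\to0$. In both cases weak convergence follows from Fejér monotonicity and the demiclosedness principle. This proves (i). ∎

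### 4.2 Proof of the Lower Bound

We construct an orbit which moves almost all of its norm from a slow rotation to successively faster ones. We first prescribe the orbit and then find operators which produce it. In this subsection $C$ and $O(\cdot)$ denote absolute constants which do not depend on $M$.

**The space.** Let $M\ge1$ be fixed below, and let $J\ge1$. For $0\le j\le J$ put

$$\theta_j=\frac{2^{j-J}}{8M},\qquad\varepsilon_j=\sqrt{1-\lambda}+\theta_j\le\frac1{4M}.$$

Regard $\mathcal H_0=\mathbb C^{J+1}\oplus\ell^2$ as a real Hilbert space, and let $(o_n)$ be the standard basis of $\ell^2$. Let $U$ multiply the $j$-th complex coordinate by $e^{\mathrm i\theta_j}$ and vanish on $\ell^2$.

Form $g$ and $v$ with $U$ in place of $R$. Then $v$ is multiplication by $5/8$ on $\ell^2$. On coordinate $j$, the maps $g$ and $v$ are multiplication by $\omega_j=(1-e^{\mathrm i\theta_j})/2$ and $\kappa_j=\omega_j+\omega_j^2/2$. Put $\rho_j=|1-\lambda\kappa_j|$. Using $\operatorname{Re}\omega_j=|\omega_j|^2$, we obtain

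$$\kappa_j=-\tfrac{\mathrm i}2\theta_j+O(\theta_j^2),\qquad|\kappa_j|\ge\tfrac13\theta_j,\qquad1-\rho_j^2=\lambda(1-\lambda)|\kappa_j|^2+\tfrac{3\lambda}4|\omega_j|^4.\tag{4.1.3}$$

**The orbit.** Define amplitude vectors $a_n\in\mathbb R^{J+1}$, starting with the unit vector of coordinate $0$. There are stages $j=0,\dots,J-1$, and stage $j$ has $n_j=\lceil1/(\varepsilon_j\theta_j^2)\rceil$ steps. In each of its steps, $a_n$ is rotated from coordinate $j$ towards coordinate $j+1$ by the angle $t_j=\pi/(2n_j)$ and multiplied by $\exp(-M\varepsilon_jt_j)$. After stage $j$, only coordinate $j+1$ is nonzero. Let $N=\sum_jn_j$, and note that $N\ge4^J$.

If step $n$ belongs to stage $j$, put $\tau_n=\varepsilon_j\theta_j\|a_n\|$. Let $\phi_i=(1-\lambda\kappa_i)/\rho_i$. Define $u_n\in\mathcal H_0$ to have $\ell^2$-component $\tau_no_n$ and complex coordinates

$$u_{n,i}=\frac{(a_{n+1,i}-\rho_ia_{n,i})\,\phi_i^{\,n+1}}{\lambda\kappa_i}.$$

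Finally, set

$$y_0=(a_0,0),\qquad y_{n+1}=y_n-\lambda v(y_n-u_n),\qquad v_n=v(y_n),\qquad f_n=v_n-8u_n.$$

By induction, $y_{n,i}=a_{n,i}\phi_i^{\,n}$, and the $\ell^2$-component of $y_n$ lies in the span of $o_0,\dots,o_{n-1}$.

*Claim 1:* For a suitable absolute constant $M$, we have $\|f_n\|\le\|v_n\|$ for all $n<N$.

Let $n$ belong to stage $j$, and drop the index $j$ from $\varepsilon,\theta,t$. Only the complex coordinates $i=j,j+1$ occur. We have $\frac\pi4\varepsilon\theta^2\le t\le\frac\pi2\varepsilon\theta^2$ and $\|a_{n+1}-a_n\|\le2t\|a_n\|$. By (4.1.3), $0\le1-\rho_i\le C\varepsilon^2\theta^2$. Hence

$$\|u_n\|\le C\tau_n.\tag{4.1.4}$$

The number $\kappa_i\overline{\phi_i}/\overline{\kappa_i}$ has modulus one and equals $-1+O(\theta)$. Its real part is therefore $-1+O(\theta^2)$. Since $v_n\perp o_n$ and $\theta\le\varepsilon$,

$$\begin{aligned}\lambda\langle v_n,u_n\rangle&=\sum_ia_{n,i}(a_{n+1,i}-\rho_ia_{n,i})\big(-1+O(\theta^2)\big)\\&\ge\big(1-e^{-M\varepsilon t}\cos t\big)\|a_n\|^2-C\tau_n^2\ \ge\ \big(\tfrac M4-C\big)\tau_n^2.\end{aligned}$$

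The last step uses $1-e^{-x}\ge x/2$ on $[0,1]$. By (4.1.4), a sufficiently large $M$ gives $\langle v_n,u_n\rangle\ge4\|u_n\|^2$. As in (4.1.2), this is the claim. We fix such an $M$.

*Claim 2:* There is an absolute constant $K$ with $\|f_n-f_l\|\le K\|v_n-v_l\|$ for $l<n<N$.

During one stage, $\|a_n\|$ is multiplied in total by $e^{-\pi M\varepsilon_j/2}>1/2$. From one stage to the next, $\varepsilon_j\theta_j$ grows by a factor between $2$ and $4$. Hence $\tau_l,\tau_n\le4\tau_{n-1}$, and (4.1.4) gives $\|u_n-u_l\|\le C\tau_{n-1}$. On the other hand,

$$\langle v_n-v_l,o_{n-1}\rangle=\lambda(5/8)^2\tau_{n-1},$$

and $\lambda\ge1/2$. So $\|u_n-u_l\|\le C\|v_n-v_l\|$, which proves the claim. Nothing constructed so far depends on $K$, and we use this $K$ in the algorithm.

**The operators.** By the two claims, the assignments

$$\Gamma(0,b)=0\quad(b\in\mathcal H_0),\qquad\Gamma(v_n,Kv_n)=f_n\quad(n<N)$$

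define a nonexpansive map on a subset of $\mathcal H_0^2$. Extend it to $\Gamma:\mathcal H_0^2\to\mathcal H_0$ by Kirszbraun's theorem. On $\mathcal H=\mathcal H_0^3$ the maps

$$R_B(x_1,x_2,x_3)=(\Gamma(x_2,x_3),x_1,0),\qquad R_A(x_1,x_2,x_3)=(Ux_2,0,x_1)$$

are nonexpansive. By Minty's theorem they are the reflected resolvents of maximally monotone operators $B$ and $A$. Both maps fix $0$, so $e^*=0$ is a solution.

Identify $\mathcal H_0$ with the first summand of $\mathcal H$. On it, $R$ acts as $U$. At the state $y_n$ we have $\Delta_B(v_n)=(0,v_n,0)$ and $\Delta_A(v_n)=(0,0,v_n)$. So the algorithm computes

$$f=\Gamma(v_n,Kv_n)-\Gamma(0,Kv_n)=f_n,$$

and hence $u=u_n$. Thus $y_0,\dots,y_N$ is an orbit of $T_\lambda$, with $\|y_0\|=1$.

Finally, $\sum_{j<J}\varepsilon_j\le J\sqrt{1-\lambda}+\theta_J$, $\theta_J=1/(8M)$ and $J\le\log_4N$. Therefore

$$r(y_N)\ge\frac{\|g(y_N)\|}{\sqrt2}\ge\frac{|\omega_J|}{\sqrt2}\exp\Big(-\frac{\pi M}2\sum_{j<J}\varepsilon_j\Big)\ge c\,N^{-2M\sqrt{1-\lambda}}$$

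with an absolute constant $c>0$. Since $J$ was arbitrary, (ii) follows. ∎

### 4.3 Discussion of the Results

For $\lambda<1$, the best of the first $n$ residuals of $T_\lambda$ is $O(n^{-1/2})$, while the exponent for the last one tends to $0$ as $\lambda\to1$. At $\lambda=1$ weak convergence persists, but every uniform rate is lost. So some quantitative strengthening of Fejér monotonicity, such as the term $r(s)^2$ in (F2), is necessary in Theorem 2.3.

Definition 2.1 does not cover variable parameters, line searches, operator-valued coefficients, or the projection onto an auxiliary set in the general form of Tseng's algorithm. We have not determined the best exponent for any particular algorithm. We also leave open whether the existence of $V$ can be replaced by the weaker assumption that $\sum_nr(s_n)^2<\infty$ for every solvable problem.

## References

[1] H. H. Bauschke and P. L. Combettes. *Convex Analysis and Monotone Operator Theory in Hilbert Spaces.* 2nd edition, Springer, 2017.

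[2] H. Brézis and P.-L. Lions. Produits infinis de résolvantes. Israel J. Math. 29 (1978).

[3] K. Burrage and J. C. Butcher. Stability criteria for implicit Runge-Kutta methods. SIAM J. Numer. Anal. 16 (1979).

[4] Y. Cai, A. Oikonomou and W. Zheng. Tight last-iterate convergence of the extragradient and the optimistic gradient descent-ascent algorithm for constrained monotone variational inequalities. arXiv:2204.09228.

[5] Y. Cai and W. Zheng. Last-iterate convergence of anchored gradient descent. arXiv:2604.12235.

[6] Y. Drori and M. Teboulle. Performance of first-order methods for smooth convex minimization: a novel approach. Math. Program. 145 (2014).

[7] A. Freund and N. Pischke. Effective rates for continuous-time quasi-Fejér monotone dynamical systems. arXiv:2603.23708.

[8] E. Gorbunov, N. Loizou and G. Gidel. Extragradient method: O(1/K) last-iterate convergence for monotone variational inequalities and connections with cocoercivity. arXiv:2110.04261.

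[9] E. Gorbunov, A. Taylor and G. Gidel. Last-iterate convergence of optimistic gradient method for monotone variational inequalities. arXiv:2205.08446.

[10] U. Kohlenbach. *Applied Proof Theory: Proof Interpretations and Their Use in Mathematics.* Springer, 2008.

[11] U. Kohlenbach, L. Leuştean and A. Nicolae. Quantitative results on Fejér monotone sequences. Commun. Contemp. Math. 20 (2018).

[12] U. Kohlenbach, G. López-Acedo and A. Nicolae. Moduli of regularity and rates of convergence for Fejér monotone sequences. Israel J. Math. 232 (2019).

[13] A. Mokhtari, A. Ozdaglar and S. Pattathil. A unified analysis of extra-gradient and optimistic gradient methods for saddle point problems: proximal point approach. Proc. AISTATS 2020.

[14] R. D. C. Monteiro and B. F. Svaiter. On the complexity of the hybrid proximal extragradient method for the iterates and the ergodic mean. SIAM J. Optim. 20 (2010).

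[15] J. Rieger and M. K. Tam. Backward-forward-reflected-backward splitting for three operator monotone inclusions. Appl. Math. Comput. 381 (2020).

[16] E. K. Ryu. Uniqueness of DRS as the 2 operator resolvent-splitting and impossibility of 3 operator resolvent-splitting. Math. Program. 182 (2020).

[17] E. K. Ryu, A. B. Taylor, C. Bergeling and P. Giselsson. Operator splitting performance estimation: tight contraction factors and optimal parameter selection. SIAM J. Optim. 30 (2020).

[18] O. Shamir and T. Zhang. Stochastic gradient descent for non-smooth optimization: convergence results and optimal averaging schemes. Proc. ICML 2013.

[19] J. E. Spingarn. Partial inverse of a monotone operator. Appl. Math. Optim. 10 (1983).

[20] Q. Tran-Dinh. Sublinear convergence rates of extragradient-type methods: a survey on classical and recent developments. arXiv:2303.17192.

[21] J. Treusch and U. Kohlenbach. Rates of convergence for splitting algorithms. Preprint, TU Darmstadt, August 2024.

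[22] P. Tseng. A modified forward-backward splitting method for maximal monotone mappings. SIAM J. Control Optim. 38 (2000).

[23] M. Upadhyaya, S. Banert, A. B. Taylor and P. Giselsson. Automated tight Lyapunov analysis for first-order methods. Math. Program. 209 (2025).

[24] M. Upadhyaya, P. Latafat and P. Giselsson. A Lyapunov analysis of Korpelevich's extragradient method with fast and flexible extensions. arXiv:2502.00119.

[25] T. Yoon and E. K. Ryu. Accelerated minimax algorithms flock together. SIAM J. Optim. 35 (2025).
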